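# The Exact Dimension of Bias–Energy Profiles for Radial Truncations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radial truncation shortens a vector by a factor that depends on its length and on a threshold. Applied to a random vector, it produces a bias and an energy (variance) at each threshold. Litvinov proved that, for hard clipping, one random vector in $\mathbb R^3$ reproduces both functions, together with the law of the norm, for any given integrable random vector in a Hilbert space.

We find the least dimension with this property for every piecewise analytic radial truncation. It is finite for exactly two explicit families, and we give a formula for it in each. In every other case no finite dimension suffices.

In particular, dimension three is necessary for hard clipping. Among bounded monotone shrinkage rules, exactly one other has dimension three, namely the smooth clipping $x\mapsto\tau x/(\tau+\|x\|)$. Trimming has dimension two and Tukey's biweight has dimension four. The hyperbolic tangent, pseudo-Huber, Catoni and Hampel truncations have infinite dimension.

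## 1 Introduction

Stochastic optimization and robust estimation use many rules for shortening large observations [10, 11, 12]. Their analysis rests on how far the rule moves the mean and how much variance it leaves. Since the threshold has to be tuned, both quantities matter as functions of the threshold.

For hard clipping, Litvinov [1, Theorem 4.5] showed that every such pair of functions already occurs in $\mathbb R^3$. That paper leaves open whether three dimensions are needed, and it does not treat other truncations. We determine which truncations admit a reduction to a fixed dimension, and what the least dimension is.

### 1.1 Problem formulation

A *weight* is a bounded, left-continuous function $w:(0,\infty)\to\mathbb R$ that is real analytic outside a finite set and satisfies
$$w(0+)=1,\qquad w(r)=O(r^{-1/2})\quad(r\to\infty).$$
It defines the truncations $T_\tau(x)=w(\|x\|/\tau)\,x$ for $\tau>0$, with $T_\tau(0)=0$. Hard clipping corresponds to $w(r)=\min\{1,1/r\}$.

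Let $X$ be an integrable random vector in a real Hilbert space. Its *bias* and *energy* at threshold $\tau$ are
$$\|\mathbb E X-\mathbb E T_\tau(X)\|,\qquad \mathbb E\|T_\tau(X)-\mathbb E T_\tau(X)\|^2 .$$
The decay of $w$ makes the energy finite. A random vector $Z$ *realizes* $X$ if $\|Z\|$ and $\|X\|$ have the same law and the two vectors have the same bias and energy for every $\tau>0$.

Let $D(w)$ be the least $d$ such that every such $X$ has a realization in $\mathbb R^d$. Put $D(w)=\infty$ if there is no such $d$.

### 1.2 The classification

A *power-log sum* is a real-valued finite sum $P(r)=\sum c\,r^\lambda(\log r)^j$, where $c,\lambda\in\mathbb C$ and $j\ge0$ is an integer. Its *order* is the dimension of the span of its dilates $P(\sigma r)$, $\sigma>0$. For a sum of distinct pure powers, the order is the number of terms.

**Theorem 1.1 (Exact realization dimension).** *Let $w$ be a weight.*

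**(A)** *If, for some $r_0>0$, the weight equals a power-log sum $P_0$ on $(0,r_0]$ and a power-log sum $P_\infty$ on $(r_0,\infty)$, then*
$$\boxed{D(w)=\operatorname{ord}P_0+\operatorname{ord}P_\infty+1.}$$

**(B)** *Suppose that $w$ is analytic and that $(1-cr^a)w(r)$ is a power-log sum for some $a>0$ and real $c\ne0$. Let $\nu$ be the least order of such a sum. Then*
$$\boxed{D(w)=\nu+2.}$$

**(C)** *In all other cases $D(w)=\infty$.*

### 1.3 Organization of the paper

Section 2 restates the problem in terms of translates of one function. Section 3 constructs the realizations. Sections 4 and 5 prove the lower bounds, first for weights with a breakpoint and then for analytic weights. Section 6 treats the standard truncations. Sections 7–9 discuss earlier work, verification and limitations.

## 2 From random vectors to sums of translates

Put $k(t)=w(e^{-t})$ and $k_s(t)=k(t-s)$. The function $k$ is bounded and right-continuous, $k(+\infty)=1$, and $k(t)=O(e^{t/2})$ at $-\infty$. A *breakpoint* is a point at which $k$ is not analytic.

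In the variable $t$, power-log sums become exponential polynomials $\sum c\,t^je^{\lambda t}$. The order becomes the dimension of the span of the translates.

Distinct translates of $k$ are linearly independent. Indeed, multiply a relation by $e^{-t/4}$ and take Fourier transforms. The resulting exponential sum vanishes on an interval, so its coefficients are zero.

### 2.1 An equivalent deterministic property

We say that $(\mathrm P_d)$ holds if the following is true. For any distinct reals $s_1,\dots,s_n$ and any Euclidean vectors $m_i$ with $\sum m_i=0$, there are $\tilde m_i\in\mathbb R^d$ such that
$$\|\tilde m_i\|\le\|m_i\|\ \text{ for all } i,\qquad \|\tilde F(t)\|=\|F(t)\|\ \text{ for all } t, \tag{1}$$
where $F=\sum m_ik_{s_i}$ and $\tilde F=\sum\tilde m_ik_{s_i}$. Letting $t\to\infty$ shows that $\sum\tilde m_i=0$ as well.

**Lemma 2.1 (Reduction).** *$D(w)\le d+1$ if and only if $(\mathrm P_d)$ holds.*

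*Proof. 1. Finitely many radii.* Suppose that the positive values of $\|X\|$ are $e^{s_1},\dots,e^{s_n}$, with probabilities $p_i$. Put $m_i=\mathbb E[X;\|X\|=e^{s_i}]$. Then
$$\|m_i\|\le p_ie^{s_i},\qquad \mathbb ET_\tau(X)=F(\log\tau),\qquad \mathbb EX=F(\infty).$$
Conversely, any vectors obeying these norm bounds occur. It suffices to put masses $(p_i\pm e^{-s_i}\|m_i\|)/2$ at $\pm e^{s_i}m_i/\|m_i\|$, using any direction when $m_i=0$.

The quantity $\mathbb E\|T_\tau(X)\|^2$ depends only on the law of $\|X\|$. Once that law is fixed, preserving bias and energy therefore means preserving $\|F(t)\|$ and $\langle F(t),F(\infty)\rangle$.

*2. Necessity.* Take data as in $(\mathrm P_d)$. Add a new point $s_0$ carrying a nonzero vector $m_0$ orthogonal to all the others. After scaling the vectors, we may take $p_i=e^{-s_i}\|m_i\|$ and put the remaining mass at zero.

A realization in $\mathbb R^{d+1}$ gives vectors with $\|\tilde m_i\|\le\|m_i\|$. Their sum $y$ satisfies
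$$\|y\|=\|m_0\|,\qquad \sum_i\langle\tilde m_i,y\rangle k_{s_i}=\|m_0\|^2k_{s_0}.$$
By independence of translates, $\tilde m_i\perp y$ for $i\ge1$ and $\langle\tilde m_0,y\rangle=\|y\|^2$. The norm bound then forces $\tilde m_0=y$. Hence $\tilde m_1,\dots,\tilde m_n\in y^\perp$ satisfy (1).

*3. Sufficiency.* For finitely many radii, choose a line containing $\mathbb EX$. Keep the components of the $m_i$ along this line and apply $(\mathrm P_d)$ to the orthogonal components. Step 1 gives a realization in $\mathbb R^{d+1}$.

For general $X$ we pass to a limit as in [1]. Round $\|X\|$ down to finitely many values, keeping the direction, so that $X_n\to X$ almost surely. The norms of the realizations $Z_n$ are stochastically dominated by $\|X\|$. Thus $(Z_n)$ is tight and uniformly integrable.

Let $Z$ be a subsequential limit in law. Its norm has the law of $\|X\|$. For all but countably many $\tau$, the variable $\|X\|/\tau$ almost surely avoids the discontinuities of $w$. For those $\tau$, the equalities of the biases and of the norms of the truncated means pass to the limit. Right-continuity in $\tau$ extends them to every $\tau$. ∎

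### 2.2 Two elementary tools

For finite $S\subset\mathbb R$, let $W_S=\{\sum_{s\in S}c_sk_s:\sum c_s=0\}$. For a space $W$ of functions, let $W^2$ be the span of the products of two of its elements.

**Lemma 2.2 (Counting squares).** *Assume $(\mathrm P_d)$. Let $W$ consist of the functions in $W_S$ that vanish on a given finite set, possibly empty. Then $\dim W^2\le d\dim W$.*

*Proof.* If the coordinates of $F$ lie in $W$, then by (1) so do those of $\tilde F$. Thus every sum of squares from $W$ is a sum of $d$ such squares. The sums of squares form a convex cone that spans $W^2$, so this cone has interior. It is the image of a polynomial map on a space of dimension $d\dim W$. ∎

**Lemma 2.3 (Exponents).** *Let $u$ be a finite sum of terms $e^{\beta t}t^jQ(t)$, with distinct pairs $(\beta,j)$, real $\beta$, and nonzero Bohr almost periodic functions $Q$. If $u\to0$ at $-\infty$, then every $\beta>0$. If $u=O(t^Me^{at})$ at $+\infty$, then every $\beta\le a$. In particular, if both hold with $a=0$, then $u=0$.*

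*Proof.* If a conclusion fails, divide by the factor $e^{\beta t}t^j$ that dominates at the end in question. Its coefficient $Q$ then tends to zero there. A nonzero almost periodic function cannot do so. ∎

This applies to exponential polynomials, with $\beta=\operatorname{Re}\lambda$. In particular, $k$ is never an exponential polynomial on all of $\mathbb R$.

## 3 Realizations in finite dimension

### 3.1 One breakpoint

**Proposition 3.1.** *In case (A), property $(\mathrm P_q)$ holds with $q=\operatorname{ord}P_0+\operatorname{ord}P_\infty$.*

*Proof.* Translate $k$ so that it equals $k_-$ on $(-\infty,0)$ and $k_+$ on $[0,\infty)$, where $k_\pm$ are exponential polynomials. By Lemma 2.3 they have no common exponent. Their translates therefore span a space $\mathcal E$ of dimension $q$.

Let $s_1<\dots<s_n$. These points divide the line into $n+1$ intervals, on which $F$ equals exponential polynomials $F_0,\dots,F_n$ with coordinates in $\mathcal E$. We have
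$$F_j-F_{j-1}=m_jh_j,\qquad h_j=(k_+-k_-)(\cdot-s_j)\ne0.$$
Regard $F_j$ as a linear map on $\mathcal E^*$. We construct maps $\tilde F_j:\mathcal E^*\to\mathbb R^q$ with $\|\tilde F_j\lambda\|=\|F_j\lambda\|$ for all $\lambda$. For $j=0$, take any such map.

Suppose that $\tilde F_{j-1}=IF_{j-1}$, where $I$ is a linear isometry on the range of $F_{j-1}$. The maps $F_j$ and $F_{j-1}$ agree on the hyperplane $Y=\{\lambda:\lambda(h_j)=0\}$. Put $L=F_j(Y)$ and choose $\lambda$ with $\lambda(h_j)=1$. Write
$$F_{j-1}\lambda=y+v,\qquad F_j\lambda=y'+v',\qquad y,y'\in L,\quad v,v'\perp L .$$
Since $\dim L<q$, there is a unit vector $e\perp IL$ with $Iv=\|v\|e$. Set $\tilde F_j=\tilde F_{j-1}$ on $Y$ and $\tilde F_j\lambda=Iy'+\|v'\|e$. This map has the required norms. Moreover, $\tilde F_j-\tilde F_{j-1}=\tilde m_jh_j$, where
$$\|\tilde m_j\|^2=\|y'-y\|^2+(\|v'\|-\|v\|)^2\le\|m_j\|^2 .$$

The function with pieces $\tilde F_j$ has the same pointwise norm as $F$. It differs from $\sum\tilde m_jk_{s_j}$ by a single exponential polynomial. That difference is bounded and tends to zero at $-\infty$, so it vanishes by Lemma 2.3. ∎

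### 3.2 Analytic weights

We use the following theorem [2, 3]. *A real symmetric $\nu\times\nu$ matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ equals $B^{\mathsf T}B$ for a real $(\nu+1)\times\nu$ matrix polynomial $B$.*

**Proposition 3.2.** *In case (B), property $(\mathrm P_{\nu+1})$ holds.*

*Proof.* After renaming $c$, we can write
$$k(t)=\frac{U(t)}{1-ce^{at}}, \tag{2}$$
where $U$ is a real exponential polynomial of order $\nu$. Let the coordinates of $\varphi(t)\in\mathbb R^\nu$ be a basis of the span of its translates. Put $x=e^{at}$ and $y_i=e^{as_i}/c$. There are nonzero $b_i\in\mathbb R^\nu$ such that
$$F(t)=M(x)\varphi(t),\qquad M(x)=\sum_{i=1}^n\frac{m_ib_i^{\mathsf T}}{x-y_i}.$$

Let $\Pi=\prod(x-y_i)$, and factor $\Pi^2M^{\mathsf T}M=B^{\mathsf T}B$ by the quoted theorem. The diagonal entries show that $\deg B\le n-1$. Hence $B/\Pi=\sum B_i/(x-y_i)$ for constant matrices $B_i$.

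Comparing double poles gives $B_i^{\mathsf T}B_i=\|m_i\|^2b_ib_i^{\mathsf T}$. Therefore $B_i=\tilde m_ib_i^{\mathsf T}$, with $\tilde m_i\in\mathbb R^{\nu+1}$ and $\|\tilde m_i\|=\|m_i\|$. Finally, $\tilde F=(B/\Pi)\varphi$ has the same norm as $F$. At points with $x=y_i$, this follows by continuity. ∎

## 4 Lower bounds for weights with breakpoints

### 4.1 The form of the pieces

Let $\mathcal E$ be the span of the germs at $0$ of the functions $k(u+\cdot)$, where $u$ is not a breakpoint.

**Proposition 4.1.** *If $k$ has a breakpoint and $(\mathrm P_d)$ holds, then $\dim\mathcal E\le d$. Each analytic piece of $k$ is an exponential polynomial.*

*Proof.* Let $\mathcal E_0$ be the span of the differences of these germs. It has codimension at most one in $\mathcal E$.

Suppose that $\dim\mathcal E_0\ge r$. Choose $S$ so that all $k_s$, $s\in S$, are analytic on an interval $I\ni0$, and so that restriction to $I$ is injective on some $r$-dimensional subspace $W'\subset W_S$. Fix $s_1\in S$ and a breakpoint $b$.

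Add new points $s$ one at a time. Choose each so that $s+b\in I$ and all earlier translates are analytic at $s+b$. Put $g=k_s-k_{s_1}$.

For nonzero $f\in W'$, the product $gf$ is not analytic at $s+b$. Otherwise $g$ would be meromorphic and bounded near that point, and hence analytic there by right-continuity. All earlier products are analytic at $s+b$. So each addition raises the dimension of the space by one and that of its square by at least $r$. After many additions, Lemma 2.2 gives $r\le d$.

Thus $\mathcal E$ is finite dimensional, and its subspaces are closed under convergence of Taylor coefficients. Difference quotients in $u$ show that $\mathcal E$ is invariant under differentiation. It therefore consists of exponential polynomials.

By Lemma 2.3, the germ of $k(u+\cdot)$ tends to zero as $u\to-\infty$. Hence $\mathcal E=\mathcal E_0$. ∎

With exactly one breakpoint, this places $w$ in case (A) and gives $d\ge\operatorname{ord}P_0+\operatorname{ord}P_\infty$.

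### 4.2 A second breakpoint

**Proposition 4.2.** *If $k$ has at least two breakpoints, then $(\mathrm P_d)$ fails for every $d$.*

*Comment.* The first breakpoint lets us force a coefficient to be a small copy of the current value of $F$. The last breakpoint brings that copy back after a fixed delay. Repeating this determines inner products between distant values of $F$.

*Proof.* Assume $(\mathrm P_d)$, so that Proposition 4.1 applies. Translate $k$ so that its first breakpoint is $0$, and let $\delta>0$ be its last.

At a breakpoint $b$, let $h_b\neq0$ be the exponential polynomial on the right of $b$ minus the one on the left. Let $k_-$ be the leftmost piece, and put $\kappa=k-k_-$. Then $\kappa$ vanishes on $(-\infty,0)$. Fix $N>d$ and put $L=(N+1)\delta$.

*1. Schemes.* A *scheme* is a function $\Phi(t)=\sum m_i\kappa(t-s_i)$, with finitely many $s_i<L$ and $m_i\in\mathbb R^N$, that has the following properties.

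- The *knots* $s_i+b$, with $b$ a breakpoint, are pairwise distinct and differ from $\delta,\dots,N\delta$.
- There are $N$ designated coefficients, the *inputs*, equal to the standard basis vectors.
- Every other coefficient has the form $m_i=c_i\Phi(s_i-)$, with a real *gain* satisfying $|c_ih_0(0)|\le1$.
- The vectors $\Phi(\delta),\dots,\Phi(N\delta)$ are linearly independent.

The inputs and gains determine the coefficients recursively. Schemes exist: place the $j$th input at a generic point just before $j\delta$, and use no other coefficients.

Write $x\odot y=xy^{\mathsf T}+yx^{\mathsf T}$, and put
$$\mathcal Q(\Phi)=\operatorname{span}\{\Phi(t)\odot\Phi(t):t<L\}.$$

*2. A realization of a scheme is a linear image of it.* Add coefficients at points beyond $L$ so that
$$\sum m_i=0,\qquad \sum m_ik_-(\cdot-s_i)=0.$$
This is possible because $s\mapsto(1,k_-(\cdot-s))$ is analytic with values in a finite-dimensional space. Its values for $s>L$ therefore span all its values.

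The resulting $F$ equals $\Phi$ below $L$ and vanishes far to the left. Take $\tilde F$ from (1). It also vanishes far to the left, so $\tilde F=\sum\tilde m_i\kappa(\cdot-s_i)$.

Consider a point $s=s_i$ with $m=cy$, where $y=F(s-)$, and put $\tilde y=\tilde F(s-)$. Let $F^-$ be the piece of $F$ to the left of $s$. The right piece of $\|F\|^2$ minus its left piece is
$$h_0(t-s)\bigl(2\langle F^-(t),m\rangle+h_0(t-s)\|m\|^2\bigr).$$
The corresponding expression for $\tilde F$ is the same function. Cancel $h_0(t-s)$ and set $t=s$:
$$2\langle\tilde y,\tilde m\rangle+h_0(0)\|\tilde m\|^2=2\langle y,m\rangle+h_0(0)\|m\|^2.$$
Together with $\|\tilde y\|=\|y\|$ and $m=cy$, this gives
$$\|\tilde m-c\tilde y\|^2=(1+ch_0(0))\bigl(\|\tilde m\|^2-\|m\|^2\bigr)\le0 .$$

Thus the $\tilde m_i$ obey the same recursion. Consequently $\tilde F=A\Phi$ below $L$, where $A:\mathbb R^N\to\mathbb R^d$ sends each input to its counterpart. By (1), the matrix $A^{\mathsf T}A-I$ is orthogonal to $\mathcal Q(\Phi)$. This matrix is nonzero because $N>d$. It remains to find a scheme for which $\mathcal Q(\Phi)$ contains all symmetric matrices.

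*3. Maximal schemes.* Call a scheme *maximal* if $\mathcal Q=\mathcal Q(\Phi)$ has the largest possible dimension. Given a maximal scheme and any $u<L$ outside a finite set, insert the point $u$ with a small gain $\varepsilon$. Its coefficient is $\varepsilon\Phi(u)$, and the other coefficients depend continuously on $\varepsilon$.

The result $\Phi_\varepsilon$ is a scheme. A basis of $\mathcal Q$ of the form $\Phi(t_l)\odot\Phi(t_l)$ stays independent under this perturbation. By maximality, it becomes a basis of $\mathcal Q_\varepsilon=\mathcal Q(\Phi_\varepsilon)$. Hence $\Phi_\varepsilon$ is maximal, and $\mathcal Q_\varepsilon\to\mathcal Q$ as $\varepsilon\to0$.

*4. Propagation.* We prove the following for all maximal schemes, by induction on $j\ge1$. If $I,I'\subset(-\infty,L)$ are open intervals without knots and $(I+j\delta)\cap I'\ne\emptyset$, then
$$\Phi(t)\odot\Phi(t')\in\mathcal Q\qquad(t\in I,\ t'\in I'). \tag{3}$$

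Take a generic $u\in I\cap(I'-j\delta)$ and perturb there. Let $\Phi^\pm$ be the pieces of $\Phi_\varepsilon$ on the two sides of $u+\delta$. Then
$$\Phi^+(t)-\Phi^-(t)=\varepsilon h_\delta(t-u)\Phi(u).$$

Let $j=1$. By analytic continuation, $\Phi^\pm(t')\odot\Phi^\pm(t')\in\mathcal Q_\varepsilon$ for all $t'$. Subtract, divide by $\varepsilon$, and let $\varepsilon\to0$. Since $h_\delta$ has isolated zeros, we get $\Phi(u)\odot\Phi(t')\in\mathcal Q$ for $t'\in I'$.

Let $j\ge2$. The new knots lie in $[u,u+\delta]$, so $\Phi_\varepsilon$ has no knot near $u+j\delta$. Apply the case $j-1$ to $\Phi_\varepsilon$ on both sides of $u+\delta$, and continue analytically. This gives $\Phi^\pm(t)\odot\Phi_\varepsilon(t')\in\mathcal Q_\varepsilon$ for all $t$ and for $t'$ near $u+j\delta$. Subtracting, dividing by $\varepsilon$ and passing to the limit again gives $\Phi(u)\odot\Phi(t')\in\mathcal Q$.

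In both cases, analyticity in $t'$ and in $u$ yields (3).

It follows that $\mathcal Q$ contains $\Phi(i\delta)\odot\Phi(j\delta)$ for all $1\le i,j\le N$. These matrices span the symmetric matrices, contradicting step 2. ∎

## 5 Lower bounds for analytic weights

Throughout this section, $k$ is analytic on $\mathbb R$ and $(\mathrm P_d)$ holds. We first show that $k$ comes from a rational function on an algebraic group. The poles of that function then take the place of breakpoints.

### 5.1 An addition theorem

We use Weil's theorem [4]. *Let an irreducible complex variety carry an associative rational law $(x,y)\mapsto x*y$. Suppose that $(x,y)\mapsto(x,x*y)$ and $(x,y)\mapsto(x*y,y)$ are birational. Then the variety is birationally isomorphic to a connected algebraic group, compatibly with the laws.*

**Proposition 5.1.** *There are a connected commutative complex algebraic group $G$, a holomorphic homomorphism $\gamma:\mathbb C\to G$ with $\gamma(\mathbb R)$ Zariski dense, and a rational function $R$ on $G$, such that $k=R\circ\gamma$.*

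*Proof.* Let $V_S=\operatorname{span}\{k_s:s\in S\}$. Lemma 2.2 gives $\dim V_S^2\le(d+1)|S|$. Consequently there is a nonempty finite $S$ such that
$$\text{for each } z\in\mathbb R \text{ there is a nonzero } f\in V_S \text{ with } k_zf\in V_S^2. \tag{4}$$
Otherwise we could always add a point that raises $\dim V_S^2$ by at least $|S|$, which would give quadratic growth.

Let $\mathbb F$ be the field generated over $\mathbb C$ by all real translates of $k$. By (4), it is generated by a basis $\mathbf f=(f_j)$ of $V_S$. It is thus the function field of the irreducible variety $Y$ that is the Zariski closure of $\mathbf f(\mathbb R)$.

Let $(g_l)$ be a basis of $V_S^2$. Consider the linear equations, indexed by $t\in\mathbb R$,
$$k(t+z)\sum_ja_jf_j(t)=\sum_lb_lg_l(t)$$
in the unknowns $a_j,b_l$. Their coefficients, as functions of $z$, belong to $\mathbb F$. By (4), all maximal minors vanish for every $z$. There is therefore a nonzero solution over $\mathbb F$. It has $(a_j)\neq0$, since the $g_l$ are independent. Thus $k(t+z)$ is rational in $\mathbf f(t)$ and $\mathbf f(z)$.

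The same argument applies to
$$k(t)\sum_ja_jf_j(t+z)=\sum_lb_lg_l(t+z).$$
It shows that $k(t)$ is rational in $\mathbf f(t+z)$ and $\mathbf f(z)$. By translating $t$, both statements extend to every coordinate of $\mathbf f$.

Therefore $\mathbf f(t)*\mathbf f(z)=\mathbf f(t+z)$ defines a commutative law on $Y$ that satisfies Weil's hypotheses. This gives $G$, $R$, and a map $\gamma$ that is analytic off a discrete subset of $\mathbb R$ and additive wherever defined.

The identity $\gamma(t)=\gamma(t+z)-\gamma(z)$ extends $\gamma$ analytically to $\mathbb R$. It is a one-parameter subgroup, so the exponential map extends it to $\mathbb C$. ∎

A regular function $\phi$ on $G$ satisfies $\phi(x+y)=\sum\phi_j(x)\psi_j(y)$ with a finite sum. Hence $\phi\circ\gamma$ is an exponential polynomial. Since $k$ is not one, the polar hypersurface $\Delta$ of $R$ is nonempty.

Call $z\in\Delta$ *ordinary* if, near $z$, the function $R$ is a unit times $y^{-p}$ for a local coordinate $y$. Ordinary points are dense in $\Delta$. Let $K$ be the Zariski closure of the subgroup generated by $\Delta-\Delta$.

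### 5.2 Adding a pole and a zero

A *frame* of size $N$ is a rational map
$$F(x)=\sum_{i=0}^{N+n}m_iR(x-s_i)\in\mathbb C^N,\qquad n\ge0,$$
specified by points $s_i\in G$ and $t_1,\dots,t_n\in G$ with $t_l-s_i\notin\Delta$. The vectors $m_1,\dots,m_N$ are the standard basis. The other $n+1$ vectors are determined by
$$\sum m_i=0,\qquad F(t_1)=\dots=F(t_n)=0,$$
and we require this linear system to be nonsingular. Put $\mathcal Q(F)=\operatorname{span}_{\mathbb C}\{F(x)\odot F(x)\}$.

Every frame satisfies
$$\dim\mathcal Q(F)\le dN. \tag{5}$$
Indeed, for generic data in $\gamma(\mathbb R)$, the coordinates of $F\circ\gamma$ form a basis of a space $W$ as in Lemma 2.2, and $\dim\mathcal Q(F)=\dim W^2$. The bound is expressed by the vanishing of minors that are rational in the data. It extends to all frames by Zariski density.

A *test* requires that $\Lambda_1F(0),\dots,\Lambda_rF(0)$ be defined term by term and be linearly independent. Here $r\le N$, each $\Lambda_j$ is a translation or an invariant differential operator, and the functions $\Lambda_jR$ are independent modulo constants.

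A generic frame with $n=0$ has coordinates $R(x-s_i)-R(x-s_0)$, so it passes any finite list of tests. Fix such a list. Call a frame *maximal* if it maximizes $\dim\mathcal Q(F)$ among the frames of size $N$ that pass.

**Lemma 5.2 (Propagation).** *For a maximal frame, the following hold wherever the expressions are defined.*

*(i) $F(x)\odot F(x+\theta)\in\mathcal Q(F)$ for all $\theta\in K$.*

*(ii) Suppose that $R$ has a pole of order $p\ge2$ at an ordinary point $z$. Let $\partial$ be the invariant derivative in a direction transversal to $\Delta$ at $z$. Then $\partial^iF(x)\odot\partial^jF(x)\in\mathcal Q(F)$ for all $i,j\ge0$.*

*Proof. 1. The perturbation.* Write $\mathcal Q=\mathcal Q(F)$. Take an ordinary point $z$, a transversal direction $v$, and a generic $u\in G$. Put
$$u_\zeta=u+\exp(\zeta v),\qquad\rho(\zeta)=R(z+\exp(\zeta v)).$$
For small $\eta\ne0$, add the point $s=u-z$ and the zero $t=u_\eta$. The new frame has the form
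$$F_\eta(x)=F^0_\eta(x)+mR(x-u+z),\qquad m=\varepsilon F_\eta^0(u_\eta),\qquad \varepsilon=-1/\rho(\eta),$$
where $F^0_\eta$ uses only the old points $s_i$.

As $\eta\to0$, we have $\varepsilon\to0$. At $\varepsilon=0$, the linear system consists of the old one together with $m=0$. Thus it is nonsingular for small $\eta$, and
$$F^0_\eta\to F,\qquad m/\varepsilon\to F(u).$$
The tests are still passed. As in Proposition 4.2, $F_\eta$ is maximal and $\mathcal Q_\eta=\mathcal Q(F_\eta)\to\mathcal Q$.

The Laurent coefficients of a meromorphic function with values in $\mathcal Q_\eta$ lie in $\mathcal Q_\eta$. The most singular coefficient of $F_\eta(u_\zeta)\odot F_\eta(u_\zeta)$ therefore gives
$$m\odot m\in\mathcal Q_\eta. \tag{6}$$

*2. Proof of (i).* Let $\Gamma$ be the set of $\theta\in G$ for which the inclusion in (i) holds for every maximal frame. It is Zariski closed.

Let $z'$ be another ordinary point. Let $x$ approach $u+z'-z$ along an arc transversal to the new pole. By (6),
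$$F^0_\eta(x)\odot F^0_\eta(x)+2R(x-u+z)\,m\odot F^0_\eta(x)\in\mathcal Q_\eta.$$
The most singular coefficient gives $m\odot F^0_\eta(u+z'-z)\in\mathcal Q_\eta$. Divide by $\varepsilon$ and let $\eta\to0$. Since $u$ is generic, $z'-z\in\Gamma$. By closedness, $\Delta-\Delta\subset\Gamma$.

Now let $\theta\in\Gamma$. We claim that $\theta+z'-z\in\Gamma$. If $z'+\theta\in\Delta$, we have just proved this.

Otherwise $F_\eta(x+\theta)$ is regular at $x=u+z'-z$. Along the same arc, the most singular coefficient of $F_\eta(x)\odot F_\eta(x+\theta)\in\mathcal Q_\eta$ gives
$$m\odot F_\eta(u+\theta+z'-z)\in\mathcal Q_\eta.$$
Dividing by $\varepsilon$ and passing to the limit proves the claim. Thus $\Gamma$ is closed and stable under addition of $\Delta-\Delta$, so it contains $K$.

*3. Proof of (ii).* Suppose that $J$ is even and that $F\odot\partial^JF$ takes values in $\mathcal Q(F)$ for every maximal frame. This holds for $J=0$.

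Let $\ell$ be a linear functional annihilating $\mathcal Q$. Choose $\ell_\eta\to\ell$ annihilating $\mathcal Q_\eta$, and set
$$\phi_\eta(\zeta)=\ell_\eta\bigl(F^0_\eta(u_\eta)\odot F^0_\eta(u_\zeta)\bigr).$$
By (6), $\phi_\eta(\eta)=0$. Expanding $\ell_\eta(F_\eta\odot\partial^JF_\eta)=0$ along $u_\zeta$, and using (6) again, shows that
$$\rho\,\phi_\eta^{(J)}+\rho^{(J)}\phi_\eta$$
is holomorphic at $0$.

Suppose that $\phi_\eta$ has finite order $o$ at $0$. The coefficient of $\zeta^{o-p-J}$ in the last expression is a nonzero multiple of
$$o(o-1)\cdots(o-J+1)+p(p+1)\cdots(p+J-1)>0.$$
Hence $o\ge p+J$.

The additional zero at $\eta$ tends to $0$. The limit $\ell(F(u)\odot F(u_\zeta))$ therefore vanishes to order at least $p+J+1$. This proves that $F\odot\partial^jF\in\mathcal Q$ for $j\le J+p$.

Since $p\ge2$, the induction continues with $J+2$ and covers every $j$. Differentiating these inclusions and inducting on $i$ gives (ii). ∎

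### 5.3 The form of the weight

**Proposition 5.3.** *The weight belongs to case (B), and $d\ge\nu+1$.*

*Proof. 1. The poles are simple and lie in one fibre.* Take $N=2d$. The symmetric matrices then have dimension greater than $dN$.

Suppose that the $K$-translates of $R$ span an infinite-dimensional space. We could then impose the test that $F(\theta_1),\dots,F(\theta_N)$ form a basis, for suitable $\theta_j\in K$. Lemma 5.2(i) would contradict (5). Hence this span is finite dimensional.

Suppose that $R$ has a multiple pole. Its transversal derivatives have increasing pole orders, so they are independent modulo constants. We could impose the test that $F(0),\dots,\partial^{N-1}F(0)$ form a basis. Lemma 5.2(ii) would contradict (5). Hence all poles are simple.

The poles of a finite-dimensional space of rational functions lie in one hypersurface. Thus $\Delta+K\ne G$, and so $K\ne G$. On the other hand, $\Delta$ lies in one coset of $K$. Therefore $G/K$ has dimension one: it is $\mathbb C$, $\mathbb C^*$ or an elliptic curve. Let $\pi:G\to G/K$ be the quotient map and fix $z\in\Delta$.

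*2. The quotient is $\mathbb C^*$.* In the first two cases, $(\pi-\pi(z))R$ is regular on $G$. Its composition with $\gamma$ is a nonzero exponential polynomial that, if $G/K=\mathbb C$, equals a linear function times $k$. It would then tend to zero at $-\infty$ and grow at most linearly, contrary to Lemma 2.3.

Suppose that $G/K$ is elliptic. The kernel of $\pi\circ\gamma$ is a lattice $\mathbb Z\omega_1+\mathbb Z\omega_2$, and the poles of $k$ in $\mathbb C$ lie in one of its cosets. The lattice translates of $k$ span a finite-dimensional space. A basis $\mathbf g$ of this space satisfies
$$\mathbf g(t+\omega_j)=e^{B_j}\mathbf g(t)$$
for commuting matrices $B_1,B_2$.

Write $t=x_1\omega_1+x_2\omega_2$ with real $x_j$. Then $e^{-x_1B_1-x_2B_2}\mathbf g(t)$ is doubly periodic. Choose a continuous doubly periodic function $\chi$ that vanishes near the polar coset and satisfies $\chi k\not\equiv0$ on $\mathbb R$.

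On the real line, $\chi k$ is a sum of the kind in Lemma 2.3. It is bounded and tends to zero at $-\infty$, which is a contradiction.

*3. The parameters are real.* We now have (2), with complex $a,c\neq0$ and $\pi(\gamma(t))=e^{at}$. Lemma 2.3 excludes $\operatorname{Re}a=0$. After inverting $\pi$ if necessary, we may assume $\operatorname{Re}a>0$.

By Lemma 2.3 again, the exponents $\lambda$ of $U$ satisfy
$$0<\operatorname{Re}\lambda\le\operatorname{Re}a. \tag{7}$$
Put $\omega=2\pi i/a$. By (7), the numbers $e^{\lambda\omega}$ are distinct. The zeros of $1-ce^{at}$ form a progression $t_0+\mathbb Z\omega$, so $U$ is nonzero at infinitely many of them.

Thus $k$ has infinitely many poles, all on one line. Since $k$ is real on $\mathbb R$, this line is invariant under conjugation. It is not horizontal, so it is vertical and $a$ is real. Conjugating $ce^{at}=1$ at a pole shows that $c$ is real. Hence $w$ belongs to case (B), and $q:=\operatorname{ord}U\ge\nu$.

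*4. Counting products.* The functions $U(t+j\omega)$, $1\le j\le q$, are independent, because the numbers $e^{\lambda\omega}$ are distinct. By (7), their span does not contain $1-ce^{at}$. So the functions $k(t+j\omega)$ are independent modulo constants.

For $N\ge q$, take a maximal frame subject to two tests. The first is that the vectors $F(\gamma(j\omega))$, $1\le j\le q$, are independent. The second is that $N$ suitable values of $F$ form a basis. Introduce variables $y_1,\dots,y_q$ and put
$$\Psi(t,y)=\sum_{j=1}^qy_jF(\gamma(t+j\omega)).$$
Since $\gamma(\omega)\in K$, Lemma 5.2(i) gives $\Psi\odot\Psi\in\mathcal Q(F)$. The coordinates of $\Psi$ therefore span an $N$-dimensional space $W$ with $\dim W^2\le dN$.

Expand at $t=0$. Order monomials first by the power of $t$ and then lexicographically in $y$. The nonzero elements of $W$ have exactly $N$ distinct lowest monomials. Write them as $t^oy_j$ with $o\in A_j$. By the first test, every $A_j$ contains $0$.

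Lowest monomials multiply, so
$$\dim W^2\ge\sum_{i\le j}|A_i+A_j|\ge\sum_{i\le j}\bigl(|A_i|+|A_j|-1\bigr)=(q+1)N-\frac{q(q+1)}2 .$$
Letting $N\to\infty$ gives $d\ge q+1\ge\nu+1$. ∎

*Proof of Theorem 1.1.* By Lemma 2.1, $D(w)-1$ is the least $d$ for which $(\mathrm P_d)$ holds. Propositions 3.1, 4.1 and 4.2 determine it when $k$ has a breakpoint. Propositions 3.2 and 5.3 determine it when $k$ is analytic. ∎

## 6 Applications of the classification

### 6.1 The standard truncations

In case (B), the function $k$ is meromorphic, has at least one pole, and all its poles are simple and lie on one vertical line. This follows from (2) and the argument after (7). The analytic weights of infinite dimension below each fail one of these conditions.

| Truncation | $w(r)$ | $D(w)$ | Reason |
|---|---|---|---|
| Trimming | $\mathbf 1_{r\le1}$ | 2 | (A) |
| Hard clipping | $\min\{1,1/r\}$ | 3 | (A) |
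| Smooth clipping | $1/(1+r)$ | 3 | (B) |
| Cauchy | $1/(1+r^2)$ | 3 | (B) |
| Tukey's biweight | $(1-r^2)^2\mathbf 1_{r\le1}$ | 4 | (A) |
| Hampel | $rw(r)$ trapezoidal | $\infty$ | several breakpoints |
| Pseudo-Huber | $(1+r^2)^{-1/2}$ | $\infty$ | branch points |
| Catoni | $\log(1+r+r^2/2)/r$ | $\infty$ | branch points |
| Hyperbolic tangent | $\tanh(r)/r$ | $\infty$ | poles on many vertical lines |
| Geman–McClure | $(1+r^2)^{-2}$ | $\infty$ | double poles |
| Welsch | $e^{-r^2}$ | $\infty$ | no poles |

Every integer $D\ge2$ occurs, for example with $w(r)=(1-r)^{D-2}\mathbf 1_{r\le1}$.

*Comment.* For hard clipping there is a small explicit witness. Let $X$ be uniform on $e_1,2e_2,3e_3$. For $1<\tau<2$, the clipped mean of any realization $Z$ has the form $A+\tau B$. The norm law, bias and energy determine the Gram matrix of $A,B,\mathbb EZ$. For $X$, these vectors are multiples of $e_1$, $e_2+e_3$ and $e_1+2e_2+3e_3$. They are independent, so $Z$ cannot be planar.

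### 6.2 The truncations of dimension three

**Corollary 6.1.** *Let $w$ be a weight with $0\le w\le1$, and suppose that $rw(r)$ is nondecreasing and bounded. Then $D(w)\ge3$. Up to rescaling the threshold, equality holds exactly for*
$$T_\tau(x)=\min\Bigl\{1,\frac{\tau}{\|x\|}\Bigr\}x\qquad\text{and}\qquad T_\tau(x)=\frac{\tau x}{\tau+\|x\|}.$$

*Proof.* The function $rw(r)$ has a finite positive limit at infinity.

In case (A), both pieces are therefore nonzero, and $D(w)\ge3$. Equality requires both to have order one, so $P_0=1$ and $P_\infty=c/r$. Monotonicity gives $c\ge r_0$, and $w\le1$ gives $c\le r_0$.

In case (B), $D(w)\ge3$, and equality requires $\nu=1$. The condition $w(0+)=1$ then gives $w=1/(1-cr^a)$. The limit of $rw(r)$ forces $a=1$ and $c<0$. ∎

*Comment and intuition.* Consider any statement involving only the law of the norm and the bias and energy at various thresholds. For these two rules, a proof in $\mathbb R^3$ establishes it in every Hilbert space. The property is fragile: even the average of hard clipping at thresholds $\tau$ and $2\tau$ has infinite dimension.

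## 7 Related work and motivation

The starting point is Theorem 4.5 of [1], which is the bound $D(w)\le3$ for hard clipping. The passage between random vectors and finite sums in Lemma 2.1 follows that paper. The folding step in Proposition 3.1 is its construction, carried out in a space of arbitrary order. A related dimension reduction for martingales is due to Kallenberg and Sztencel [5].

Proposition 3.2 rests on the factorization theorem of Blekherman, Plaumann, Sinn and Vinzant [2]; see also Hanselka and Sinn [3]. The kernels in case (B) are integrable in the sense of Its, Izergin, Korepin and Slavnov [13].

Several ideas behind the lower bounds have precedents. Bounding the length of sums of squares by imposing zeros and counting dimensions underlies quadratic persistence [6]. Spaces of functions with few independent products are studied through valuations in [7]. The search for an obstruction with two breakpoints was guided by the unbounded Gram dimension of triangular grids [8, 9]. The passage from an addition theorem to an algebraic group goes back to Weierstrass and Painlevé.

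We know of no earlier classification of truncations by realization dimension.

## 8 Verification and use of AI

This paper, including its proofs, was written by an AI system. The proofs have not been formalized in a proof assistant. Beyond standard facts from analysis and the theory of algebraic groups, they use only the two theorems quoted in Sections 3.2 and 5.1.

## 9 Conclusion

We determined the least dimension in which the bias and energy of a piecewise analytic radial truncation can be reproduced at all thresholds. It is finite for two families of weights, and in each it is given by the order of a power-log sum. Hard clipping needs exactly three dimensions, and among bounded monotone shrinkage rules it shares this property only with smooth clipping.

The result has three limitations. We assumed analyticity outside a finite set and did not classify all measurable weights. We studied exact realization, so the dimension needed for approximate realization remains open. Finally, the proofs rely on the inner product and do not cover general normed spaces.
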